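# LOOPFREE FLOWS WITHOUT DUALITY

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix the traffic between each pair of nodes of a strongly connected directed network, and allow it to be split among routes. Gallager showed, by linear programming duality, that an aggregate flow is loopfree iff it uses only shortest routes for some positive link lengths. We prove this directly, with no duality theorem, separation theorem or theorem of the alternative. The lengths are marginal costs for an exponential cost on the links, and finding them takes one derivative and one convergent subsequence.

We also give short proofs of Gallager's two companion results. A finite set of length assignments, determined by the network alone, serves for all loopfree flows. In a network with $n$ nodes and $L$ links, every loopfree flow can be realized with at most $L-n$ alternate route links, counted over all destinations.

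## Introduction

A routing can waste capacity even when no message visits a node twice, because traffic bound for different destinations may be able to trade links. Gallager [1] gave a definition of looping that captures this waste. His main theorem (Theorem 3 of [1]) identifies the loopfree flows with the shortest route flows. Its proof forms a linear program and its dual and then invokes the duality and complementary slackness theorems. Wang, Wang and Zhang [2] later obtained a version for Internet routing, also by duality. The result can alternatively be deduced from general theorems on the minimal points of polyhedra [3], [4].

Our aim is a proof that needs none of these theorems. From analysis it uses only differentiation in one variable and the compactness of closed bounded sets in Euclidean space. The results are Gallager's, and the sources of the ideas in the proof are given in the discussion that follows it.

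The network has $n\ge2$ nodes and a set $\mathscr L$ of $L$ directed links $(i,k)$, $i\ne k$. We assume throughout that every node has a directed path to every other. For $i\neq j$, the input $r_i(j)\ge0$ is the rate at which traffic for $j$ originates at $i$. A flow $f$ has a component $f_{ik}(j)$ for each link $(i,k)$ and each destination $j\ne i$. Its conservation equations and its aggregate $F$ are

$$\sum_k f_{ik}(j)-\sum_{\ell\ne j}f_{\ell i}(j)=r_i(j)\qquad;\ i\ne j \tag{1}$$

$$F_{ik}=\sum_{j\ne i}f_{ik}(j)\qquad;\ (i,k)\in\mathscr L \tag{2}$$

Sums run over the components that exist. The aggregates of $g$ and $h$ are likewise written $G$ and $H$. Vector inequalities hold componentwise, and a vector is *positive* if all its components are.

> **Definition:** A *feasible flow* for $r$ is an $f\ge0$ satisfying (1). The aggregate of such an $f$ is a *feasible aggregate flow*.

The feasible flows for a given $r$ form a closed convex set.

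## Loops and Shortest Routes in Network Flows

This section restates the two properties in the theorem as minimality properties. Both restatements appear in [1], and we include their proofs. Call a vector indexed by the links *conservative* if its net outflow from every node is zero.

> **Definition:** A feasible aggregate flow $F$ *contains loops* if $F=F'+F''$, where $F'$ is a feasible aggregate flow for the same input and $F''\ge0$ is nonzero and conservative. Otherwise $F$ is *loopfree*.

**Lemma 1:** If $h$, with components of any sign, satisfies (1) with zero input, then $H$ is conservative. Consequently, a feasible aggregate flow $F$ is loopfree iff the only feasible aggregate flow $G\le F$ is $F$ itself.

**Proof:** The part of $h$ with destination $j$ has zero net outflow from each node other than $j$. Net outflows sum to zero over the nodes, so the same holds at $j$. Summing over $j$ shows that $H$ is conservative. Taking $h$ to be the difference of two feasible flows, we see that $F-G$ is automatically conservative. ∎

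Given positive link lengths $d_{ik}$, let $D_i(j)$ be the minimum distance from $i$ to $j$, with $D_j(j)=0$. Put

$$\delta_{ik}(j)=d_{ik}+D_k(j)-D_i(j). \tag{3}$$

Then $\delta_{ik}(j)\ge0$, with equality iff $(i,k)$ begins a shortest path from $i$ to $j$.

> **Definition:** A feasible flow $f$ is a *shortest route flow* for $d$ if $\delta_{ik}(j)=0$ whenever $f_{ik}(j)>0$. Its aggregate is then a *shortest route aggregate flow* for $d$.

Such flows exist for every positive $d$, since each input can be sent along a shortest path. Now multiply (1) by $D_i(j)$, sum over all $i\ne j$, and subtract the result from $d\cdot F$. This gives

$$d\cdot F-D\cdot r=\sum_{i,k,j}f_{ik}(j)\,\delta_{ik}(j). \tag{4}$$

The identity holds for any $f$ satisfying (1), whatever its signs, and for any numbers $D_i(j)$ with $D_j(j)=0$, if $\delta$ is defined by (3). When $f$ is feasible and $D$ consists of the minimum distances, the right side is nonnegative and vanishes exactly for shortest route flows. This proves the next lemma.

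**Lemma 2:** For positive $d$, a feasible flow is a shortest route flow iff it minimizes $d\cdot F$ over all feasible flows.

## A Marginal Cost Approach to Loopfreedom

The last assertion of Gallager's theorem concerns his dual problem, (10) to (12) of [1]. That problem treats both $d$ and $D$ as variables, with $D_j(j)=0$, and maximizes $D\cdot r-d\cdot F$ subject to

$$d_{ik}\ge1,\qquad \delta_{ik}(j)\ge0\qquad;\ (i,k)\in\mathscr L,\ j\ne i \tag{5}$$

It plays no part in our construction of the lengths.

**Theorem 1:** A feasible aggregate flow $F$ is loopfree iff it is a shortest route aggregate flow for some positive $d$. Any such $d$, scaled so that all $d_{ik}\ge1$ and taken with its minimum distances, is optimal for the dual problem.

**Proof:** Let $F$ be loopfree. For $m=1,2,\ldots$, give each feasible flow $g$ the cost

$$C_m(G)=\sum_{(i,k)\in\mathscr L}e^{m(G_{ik}-F_{ik})}.$$

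We have $C_m(F)=L$, and every feasible flow of cost at most $L$ satisfies

$$0\le g_{ik}(j)\le G_{ik}\le F_{ik}+\frac{\ln L}{m}. \tag{6}$$

By compactness there is a feasible flow $g^m$ of least cost, and it satisfies (6). Define positive lengths by

$$d^m_{ik}=e^{m(G^m_{ik}-F_{ik})}.$$

Moving from $g^m$ toward any feasible flow $g$ cannot lower the cost, so

$$0\le\frac{\partial}{\partial t}\,C_m\bigl(G^m+t(G-G^m)\bigr)\Big|_{t=0}=m\,d^m\cdot(G-G^m).$$

By Lemma 2, $g^m$ is a shortest route flow for $d^m$.

By (6), a subsequence of the $g^m$ converges to a feasible flow $g^*$ with $G^*\le F$. By Lemma 1, $G^*=F$. Fix an $m$ so far along the subsequence that each of the finitely many positive components of $g^*$ is also positive in $g^m$. Then, for each destination, $g^*$ uses only links that $g^m$ uses. Hence $g^*$ is a shortest route flow for $d^m$, as required.

Conversely, let $F$ be a shortest route aggregate flow for a positive $d$. A feasible aggregate flow $G\le F$ other than $F$ would have $d\cdot G<d\cdot F$, contrary to Lemma 2. Thus $F$ is loopfree.

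Finally, (4) shows that $D\cdot r-d\cdot F\le0$ whenever (5) holds. Scaling $d$ preserves shortest routes, so the scaled lengths and their minimum distances attain the value $0$. ∎

**Discussion:** The difficulty in the theorem is to make every length strictly positive. The proof meets it by taking a limit of the flows while keeping the lengths from one finite $m$. That last step is where the polyhedral nature of the problem enters. Some such step is necessary: the leftmost point of a disc is minimal, but it minimizes no linear function with positive coefficients.

In the proofs by duality, this difficulty lies inside the quoted theorem. To make them self-contained along the short route of Kager [5], for example, one proves that finitely generated cones are closed, derives Farkas' lemma from a nearest point, and then sets up and interprets a dual system for the flows. Here the existence of $g^m$ follows from the bound (6), and the lengths are given by a formula in $g^m$.

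The closest earlier argument is that of Arrow, Barankin and Blackwell [3]; see also Peleg [6]. The plan of approximating a minimal point of a convex set by optima of positive linear functions, and then using finiteness in the case of a polytope, comes from [3]. There the approximation rests on a minimax theorem, which the cost $C_m$ replaces.

The individual devices are also known. That least cost routings follow shortest routes for the marginal costs is classical [7], [8], and is used in [9] to find link weights for the optimum of a prescribed objective. Exponential link lengths were used by Shahrokhi and Matula [10] to approximate concurrent flows. Sums of exponentials give a standard proof of Gordan's theorem [11] and are used to find Pareto optima in [12]. The observation about the positive components of a limit also occurs in [5]. What we offer is the combination of these devices into a direct proof of the exact theorem.

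We turn to the companion results, on which Theorem 1 does not depend. A solution $(d,D)$ of (5) is *basic* if it is uniquely determined by the constraints that it meets with equality. Let $\mathscr B$ be the set of $d$ that form a basic solution together with their minimum distances. Since (5) has finitely many constraints and involves neither $r$ nor $F$, the set $\mathscr B$ is finite and depends only on the network. The following gives Theorems 5 and 7 of [1].

**Theorem 2:** For each positive $d$ there is a $d'\in\mathscr B$ such that, for every input, each shortest route flow for $d$ is one for $d'$. In particular, every loopfree flow is a shortest route aggregate flow for a member of $\mathscr B$.

**Proof:** Scale $d$ so that all $d_{ik}\ge1$. Let $\mathscr R$ be the set of triples $(i,k,j)$ with $\delta_{ik}(j)=0$ for $d$ and its minimum distances. Among the solutions of (5) for which $\delta$ vanishes on $\mathscr R$, choose $(d',D')$ meeting the most constraints with equality.

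Summing (3) along a path from $i$ to $j$ shows that $D'_i(j)$ is at most the $d'$-length of the path. Equality holds for a path that is shortest for $d$. Thus $D'$ consists of the minimum distances for $d'$, and shortest route flows for $d$ are shortest route flows for $d'$.

If $(d',D')$ were not basic, its equalities would persist along a line through it. The whole line cannot satisfy (5). If it did, each length would be bounded below along the line and hence constant; each $D_i(j)$ would then be bounded above and hence constant too. Following the line to a last point satisfying (5), we gain an equality, which is a contradiction. So $d'\in\mathscr B$. The final assertion follows from Theorem 1. ∎

Next let $\alpha_i(j)$ be the number of links $(i,k)$ with $f_{ik}(j)>0$. The number of alternate route links of $f$ is

$$A(f)=\sum_{i\ne j}\max\{\alpha_i(j)-1,\,0\}.$$

Let $V_f$ be the vector space of all $h$, of any sign, that satisfy (1) with zero input and vanish wherever $f$ does. Call a feasible flow $f$ *basic* if the map $h\mapsto H$ is one-to-one on $V_f$. Equivalently, the positive components of $f$ have linearly independent columns of coefficients in (1) and (2).

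**Theorem 3:** Every feasible aggregate flow is the aggregate of a basic flow. If $f$ is basic and $F$ is loopfree, then $A(f)\le L-n$. In that case the average $\bar\alpha$ of $\alpha_i(j)$ over all $i\ne j$ satisfies

$$\bar\alpha\le1+\frac{L-n}{n(n-1)}. \tag{7}$$

**Proof:** Among the feasible flows with a given aggregate, choose $f$ with the fewest positive components. If a nonzero $h\in V_f$ had $H=0$, adding a suitable real multiple of $h$ would remove a positive component while preserving feasibility and the aggregate. So $f$ is basic.

Now let $f$ be any basic flow with $F$ loopfree. The space $V_f$ is defined by the equations (1), with zero input, in $\sum_{i\ne j}\alpha_i(j)$ unknowns. If $\alpha_i(j)=0$, then $f$ carries no traffic for $j$ into $i$ either, and the equation for $i,j$ is vacuous. Counting the remaining equations gives $\dim V_f\ge A(f)$.

Take $d$ from Theorem 1. By Lemma 2, $f$ is a shortest route flow for $d$. For $h\in V_f$, identity (4) with zero input therefore gives $d\cdot H=0$, and $H$ is conservative by Lemma 1.

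The conservative vectors form a space of dimension $L-n+1$, since in a connected network the only dependence among the $n$ node equations is that they sum to zero. The condition $d\cdot H=0$ lowers the dimension by one, because a unit flow around a directed cycle violates it. Since $h\mapsto H$ is one-to-one, $A(f)\le\dim V_f\le L-n$. Finally, $\sum_{i\ne j}\alpha_i(j)\le n(n-1)+A(f)$ gives (7). ∎

Theorem 6 of [1] states (7) for the basic optimal solutions of a linear program that minimizes $\sum F'_{ik}$ over feasible flows $f'$ with $F'\le F$. Such an $f'$ is basic in the sense above, and $F'$ is loopfree by Lemma 1, so Theorem 3 includes that statement.

## References

1. R. G. Gallager, "Loops in Multicommodity Flows", Proc. IEEE Conf. on Decision and Control, 1977.

2. Y. Wang, Z. Wang and L. Zhang, "Internet Traffic Engineering without Full Mesh Overlaying", Proc. IEEE INFOCOM, 2001.

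3. K. J. Arrow, E. W. Barankin and D. Blackwell, "Admissible Points of Convex Sets", in Contributions to the Theory of Games, Vol. II, Princeton University Press, 1953, pp. 87-91.

4. H. Isermann, "Proper Efficiency and the Linear Vector Maximum Problem", Operations Research, Vol. 22, 1974, pp. 189-191.

5. W. Kager, "A Short Simple Proof of Closedness of Convex Cones and Farkas' Lemma", arXiv:2208.11678, 2022.

6. B. Peleg, "Topological Properties of the Efficient Point Set", Proc. Amer. Math. Soc., Vol. 35, 1972, pp. 531-536.

7. M. Beckmann, C. B. McGuire and C. B. Winsten, Studies in the Economics of Transportation, Yale University Press, 1956.

8. R. G. Gallager, "A Minimum Delay Routing Algorithm Using Distributed Computation", IEEE Trans. Commun., Vol. COM-25, 1977, pp. 73-85.

9. K. Xu, H. Liu, J. Liu and M. Shen, "One More Weight is Enough: Toward the Optimal Traffic Engineering with OSPF", arXiv:1011.5015, 2010.

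10. F. Shahrokhi and D. W. Matula, "The Maximum Concurrent Flow Problem", J. ACM, Vol. 37, 1990, pp. 318-334.

11. J. M. Borwein and A. S. Lewis, Convex Analysis and Nonlinear Optimization, Springer, 2000, Section 2.2.

12. X. Lin, X. Zhang, Z. Yang, F. Liu, Z. Wang and Q. Zhang, "Smooth Tchebycheff Scalarization for Multi-Objective Optimization", arXiv:2402.19078, 2024.
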